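# Hardness of Approximating Task-Aware Linear Network Coding Over the Butterfly Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-aware network coding, two sources send linear features of their data across a network so that two receivers can perform different tasks. For the six-node butterfly network, Cheng, Chinchali and Tang gave a lower bound on the total loss and conditions for reaching it, and used gradient descent otherwise. We show that their problem admits no useful worst-case approximation. For each fixed $0<\varepsilon<1$, it is NP-hard to distinguish instances whose optimal loss at edge capacity $Z$ is at most $1$ from instances where every linear code of capacity $Z+\lfloor Z^{1-\varepsilon}\rfloor$ loses at least $2^{\beta^{1-\varepsilon}}$, where $\beta$ is the input length. If arbitrarily many samples may be coded together, no algorithm approximates the optimal linear loss within any constant factor, whatever its running time. The hard instances have correlated, ill-conditioned sources with disjoint observations. When both sources observe all the data, a factor of $2$ is easy to achieve.

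## 1 Introduction

A sensor that serves one linear task over one narrow link should run principal component analysis (PCA). When several sensors and tasks share links, the features must be chosen jointly, and PCA no longer settles the problem.

Cheng, Chinchali and Tang (2022), hereafter CCT, studied this question on the butterfly network. They bounded the loss from below by running PCA for each receiver separately, and constructed optimal codes under conditions on the task subspaces. One would like a better bound, or a general algorithm with a guarantee. We prove that in the worst case neither can come close to the optimum efficiently, unless P = NP. The reason is that the butterfly can simulate arbitrary systems of quadratic matrix equations.

**Related work.** Goela and Gastpar (2012) gave iterative algorithms and cut-set bounds for linear transform coding in networks. Li et al. (2023) studied task-aware distributed PCA with one receiver. The two results closest to ours concern hardness. Luo, Giannakis and Zhang (2005) showed that exactly optimal linear compression is NP-hard in general sensor networks. Wydaeghe (2027) used MIP\*=RE (Ji et al. 2020) to build a Gaussian network with many relays and uncomputable capacity, and proved additive inapproximability for growing networks. Our network has six nodes, and our gaps are multiplicative and unbounded.

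The proofs borrow three ideas. Encoding quadratic equations by subspace incidences follows Reineke (2012). Passing from rank errors to Frobenius errors resembles the argument of Lubotzky and Zelmanov (2008). Making bounded matrices nearly orthogonal by a change of metric is an approximate counterpart of the theorem of Vasilescu and Zsidó (1974). We prove the versions we need.

**Contributions.** First, we reduce quadratic matrix equations to the butterfly problem (Theorems 1 and 2). Second, we show that CCT's problem is NP-hard to approximate within $2^{\beta^{1-\varepsilon}}$, even with $Z^{1-\varepsilon}$ extra capacity (Theorem 3). Its long-block version cannot be approximated by any algorithm within a computable factor $n^{o(1)}$, where $n$ is the data dimension (Theorem 4). Third, we give two elementary positive results that delimit the hardness (Theorem 5), and $96$-dimensional instances on which coding two samples together gains an unbounded factor (Corollary 6).

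## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\tau$ for the normalized trace. A matrix is **$(\eta,r)$-small** if it is the sum of a matrix of norm at most $\eta$ and a matrix of rank at most $r$. Equivalently, at most $r$ of its singular values exceed $\eta$.

### 2.1 Task Loss on a Subspace

For a linear map $K$, an inner-product norm $\nu$ and a subspace $N$, let
$$\ell(K,\nu;N)=\sum_j|Ke_j|^2,$$
where $(e_j)$ is any $\nu$-orthonormal basis of $N$. We use three standard properties.

- **(P1)** Let $x$ have mean zero and covariance $\Psi\succ0$, and put $\nu(v)^2=v^\top\Psi^{-1}v$. The best linear estimate of $Kx$ from $Fx$ has mean-squared error $\ell(K,\nu;\ker F)$.
- **(P2)** For every $R>0$, the inequality $|Kv|\le R\nu(v)$ holds on a subspace of $N$ of codimension at most $\ell(K,\nu;N)/R^2$.
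- **(P3)** If $\pi:N'\to N$ is linear, $\nu(\pi v)\le\mu\,\nu'(v)$ and $|K'v|\le|K\pi v|$, then $\ell(K',\nu';N')\le\mu^2\ell(K,\nu;N)$.

These follow, respectively, from whitening, the singular value decomposition and $\|AB\|_F\le\|A\|_F\|B\|$.

### 2.2 Projections and Halting

Only Theorem 4 uses the following known consequence of MIP\*=RE. The appendix recalls its derivation.

**Fact.** From a Turing machine one can compute finitely many relations in symbols $P_1,\dots,P_m$, each of the form $\sum_{i\in S}P_i=I$ or $P_iP_j=0$, with two properties.

- If the machine halts, real orthogonal projections of some finite size satisfy all the relations.
- Otherwise there is $\eta>0$ such that, for every $k$, any $k\times k$ orthogonal projections violate some relation by at least $\eta k$ in squared Frobenius norm.

## 3 Problem Formulation

**Data and observations.** We use CCT's model. The data $x\in\mathbb R^n$ has mean zero and covariance $\Psi\succ0$. Node 1 observes its first $a$ coordinates $x^{(1)}$, and node 2 its last $b$ coordinates $x^{(2)}$, where $a+b\ge n$.

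**Transmission.** Every edge carries $Z$ real numbers, and all maps are linear. Node 1 sends $\phi^{(1,3)}$ to node 3, and node 2 sends $\phi^{(2,4)}$ to node 4. Both sources feed node 5, whose message $\phi^{(5,6)}$ is copied by node 6 to both receivers. Since node 5 can add its inputs, $\phi^{(5,6)}$ can be any linear function of $x$ with values in $\mathbb R^Z$.

**Objective.** Receiver $i\in\{3,4\}$ forms a linear estimate $\hat x^{(i)}$ and loses $\mathbb E|K^{(i)}(x-\hat x^{(i)})|^2$. Let $\mathcal L^*(Z)$ be the infimum of the total loss. CCT's lower bound $\mathcal L_{\rm lb}(Z)$ sums, for $i=3,4$, all but the $2Z$ largest eigenvalues of $S^{(i)}=\Psi^{1/2}K^{(i)\top}K^{(i)}\Psi^{1/2}$.

**Blocks.** Let $\mathcal L^{(k)}$ be the optimal loss per sample when $k$ independent samples are coded linearly with capacity $kZ$. Put $\mathcal L^\infty=\inf_k\mathcal L^{(k)}$. Then $\mathcal L_{\rm lb}\le\mathcal L^\infty\le\mathcal L^*$. In computational statements, $\Psi$, $K^{(3)}$ and $K^{(4)}$ are rational and written in binary.

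## 4 Analysis

We first make the butterfly evaluate one subspace in three different norms. We then choose these norms so that a cheap subspace encodes a solution of given matrix equations.

### 4.1 One Subspace, Three Norms

Write $f\in\mathbb R^{2c}$ as $(f^+,f^-)$ with $f^\pm\in\mathbb R^c$. Given rational matrices $A_j,B_j$ for $j=0,1,2$, define
$$\nu_j(f)^2=|f|^2+|A_jf|^2,\qquad \ell_j(N)=\ell(B_j,\nu_j;N).$$
Let $M$ be an integer with $\nu_j(f),|B_jf|\le M|f|$ for all $j$ and $f$. Put $\kappa=2M$, $\Lambda=160M^5$ and $Jf=(0,f^+)$.

The data is a linear image of a centered Gaussian vector $v=(u_0,u_1,u_2,z,p_1,p_2)\in(\mathbb R^{2c})^6$ whose inverse covariance is the form
$$\nu(v)^2=\kappa^2\nu_0(u_0)^2+\nu_1(u_1)^2+\nu_2(u_2)^2+|z|^2+|p_1|^2+|p_2|^2 .$$
The observations and tasks are
$$\begin{aligned}
x^{(1)}&=(u_0+u_1+Ju_2,\ z+u_2,\ p_1), & K^{(3)}x&=(\kappa B_0u_0,\ B_1u_1,\ \Lambda u_2,\ \Lambda p_1),\\
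x^{(2)}&=(u_0+u_2+Ju_1,\ z-u_1,\ p_2), & K^{(4)}x&=(\kappa B_0u_0,\ B_2u_2,\ \Lambda u_1,\ \Lambda p_2).
\end{aligned}$$
If $x=0$, then $u_1=z=-u_2$ and $u_0\pm(I-J)z=0$. As $J^2=0$, this forces $v=0$, so we may use $v$ as coordinates for $x$. We have $n=12c$ and $a=b=6c$, and we set $Z=3c$.

**Theorem 1.**

*(a) If $N=\{f:f^-=Xf^+\}$ for a matrix $X$, then $\mathcal L^*(Z)\le2\ell_0(N)+\ell_1(N)+\ell_2(N)$.*

*(b) Let $R\ge1$, and assume*
$$|B_0f|\ge2R\,\nu_0(f)\quad\text{whenever }f^+=0.\tag{1}$$
*Suppose a code of capacity $Z+\sigma$, with $\sigma\ge0$, has loss at most $L$. Put $\rho=\sigma+L/R^2$. Then some subspace $N\subseteq\mathbb R^{2c}$ satisfies $\dim N\ge c-5\rho$, $\ell_0(N)\le4L$ and*
$$|B_jf|\le4R\,\nu_j(f)\qquad(f\in N,\ j=0,1,2).\tag{2}$$

*Proof.* (a) Let $Ef=f^--Xf^+$. Send
$$\phi^{(5,6)}=(Eu_0,Eu_1,Eu_2),\qquad\phi^{(1,3)}=(E(u_0+u_1+Ju_2),\,p_1),$$
and define $\phi^{(2,4)}$ symmetrically. Node 3 can compute $EJu_2=u_2^+$, and hence $u_2$. The kernel of its input is therefore $N\times N\times0\times\mathbb R^{2c}\times0\times\mathbb R^{2c}$. By (P1) it loses $\ell_0(N)+\ell_1(N)$. Likewise node 4 loses $\ell_0(N)+\ell_2(N)$.

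(b) There are three steps.

**i) The directions hidden from both receivers.** By (P1) and (P2), the kernel of the input of receiver $i$ has a subspace $N_i$, of codimension at most $L/R^2$, on which $|K^{(i)}v|\le R\nu(v)$.

Condition (1) gives $R\le M/2$, and always $\nu(v)\le2M^2|v|$. Put $\epsilon=1/(160M^2)$. Then $|(u_2,p_1)|\le\epsilon|v|$ on $N_3$, and $|(u_1,p_2)|\le\epsilon|v|$ on $N_4$.

Let $U=N_3\cap N_4\cap\{z=0\}$. The receivers get three messages in total, so
$$\dim U\ge12c-3(3c+\sigma)-2L/R^2-2c\ge c-3\rho.$$
For $v\in U$ with first block $f$, the bounds above give
$$|v-(f,0,0,0,0,0)|\le2\epsilon|f|.\tag{3}$$
Thus $v\mapsto f$ is injective on $U$. Call its image $F$. By (3), $\nu(v)\le2\kappa\nu_0(f)$, while $\kappa|B_0f|\le|K^{(3)}v|$. Hence (2) holds on $F$ for $j=0$, and (P3) gives $\ell_0(F)\le4L$.

**ii) The directions hidden from node 1 and the shared edge.** Let $V=N_3\cap\{x^{(1)}=0,\ p_2=0\}$. Since $x^{(1)}=0$ forces $\phi^{(1,3)}=0$,
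$$\dim V\ge6c-(3c+\sigma)-L/R^2-2c=c-\rho.$$
Every $v'\in V$ has the form $(-y-Ju_2,y,u_2,-u_2,0,0)$ with $|u_2|\le\epsilon|v'|$. Therefore
$$|v'-(-y,y,0,0,0,0)|\le4\epsilon|y|.\tag{4}$$

**iii) Combining the two.** Consider the pairs $(v,v')\in U\times V$ with $f^+=y^+$. They form a space of dimension at least $\dim F-\rho$. For such a pair let $w=(f-y,y,0,0,0,0)$. By (3) and (4),
$$|v+v'-w|\le4\epsilon(|f|+|y|)\le9\epsilon\,\nu(w).$$
Both $\nu$ and the first two blocks of $K^{(3)}$ are bounded by $2M^2|\cdot|$, and $18M^2\epsilon<1/8$. Since $v+v'\in N_3$, we obtain $|K^{(3)}w|\le\frac54R\nu(w)$. Hence
$$\kappa^2|B_0(f-y)|^2+|B_1y|^2\le2R^2\big(\kappa^2\nu_0(f-y)^2+\nu_1(y)^2\big).$$
Applying (1) to $f-y$ gives
$$2R^2\kappa^2|f-y|^2+|B_1y|^2\le2R^2\nu_1(y)^2.$$
So $M|f-y|\le\nu_1(y)/2$. This implies $\nu_1(y)\le2\nu_1(f)$ and
$$|B_1f|\le(\sqrt2R+\tfrac12)\,\nu_1(y)\le4R\,\nu_1(f).$$
In particular $f=0$ forces $y=0$, and then $v=v'=0$. The vectors $f$ arising from these pairs therefore form a subspace of $F$ of codimension at most $\rho$.

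The symmetric argument at node 4 gives a second such subspace, on which (2) holds for $j=2$. Let $N$ be the intersection of the two. ∎

### 4.2 Simulating Matrix Equations

A **system** has unknowns $Y_1,\dots,Y_s\in\mathbb R^{d\times d}$, with $s\ge2$ and $Y_0=I$. It asks that
$$\operatorname{Res}(Y):=\sum_{i,j=0}^sC_{ij}Y_iY_j=0.$$
The $C_{ij}$ are rational matrices with $d$ columns and any common number of rows, so several equations can be stacked. For an array $g=(g_{ij})$ of vectors in $\mathbb R^d$, put $Cg=\sum C_{ij}g_{ij}$. We scale the system so that $\|C\|\le1$.

**Theorem 2.** *There is an absolute constant $\alpha$ with the following property. From a system $C$ and an integer $\lambda\ge2$, written in binary, one can construct in polynomial time an instance $\mathcal I(C,\lambda)$ with $Z=3s(s+2)d$, $n=4Z$ and $a=b=2Z$, such that:*

*(a) If the system has a solution with all $\|Y_i\|\le1$, then $\mathcal L^*(Z)\le3d$.*

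*(b) Let $R\ge2$ and $\lambda\ge(sR)^\alpha$. If a code of capacity $Z+\sigma$, with $\sigma\ge0$, has loss at most $L$, then there are matrices with*
$$\sum_{i=1}^s\|Y_i\|_F^2\le48sL,\qquad\|Y_i\|\le(sR)^\alpha,$$
*for which $\operatorname{Res}(Y)$ is $\big((sR)^\alpha/\lambda,\ s^\alpha(\sigma+L/R^2)\big)$-small.*

*(c) Up to the order of coordinates, $k$ independent samples of $\mathcal I(C,\lambda)$ form the instance $\mathcal I(C\otimes I_k,\lambda)$.*

*Proof.* Consider arrays $f=(f_{ij})$ with $0\le i\le s$, $0\le j\le s+1$ and $f_{ij}\in\mathbb R^d$. Column $j$ has a *head* $h_j=f_{0j}$ and a *tail* $t_j=(f_{1j},\dots,f_{sj})$. The tails form $f^-$, which has dimension $c=s(s+2)d$. The heads, padded with $(s-1)(s+2)$ further blocks of size $d$, form $f^+$.

For $0\le i,j\le s$ put
$$g_{ij}=f_{ij}-f_{i,s+1},\qquad e_j=g_{0j}-g_{j0},\qquad e=(e_1,\dots,e_s).$$
Let $\delta=1/(3(s+1)^2)$, $\omega_0=1/\lceil\sqrt s\rceil$, and $\omega_j=\delta$ for $j\ge1$. Define
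$$\begin{aligned}
A_0f&=(\lambda^{j+1}h_j)_j, & B_0f&=(\omega_j\lambda^{j+1}t_j)_j,\\
A_1f&=(\lambda^{s+2-j}h_j)_j, & B_1f&=\delta(\lambda^{s+2-j}t_j)_j,\\
A_2f&=(\lambda g_{00},\ \lambda^2e), & B_2f&=\delta(\lambda g,\ \lambda^2Cg).
\end{aligned}$$
Apply the construction of Section 4.1 with $M=3(s+2)\lambda^{s+2}$. Everything is built from the $C_{ij}$ and from multiples of $I_d$ by scalars that do not depend on $d$. This proves (c).

(a) Let $Y$ be the vertical stack of $Y_1,\dots,Y_s$, so that $\|Y\|_F^2\le sd$. Let $N=\{f:t_j=Yh_j\text{ for all }j\}$. On $N$ we have $B_0=\operatorname{diag}(\omega_jY)A_0$, and similarly for $B_1$. By (P3),
$$\ell_0(N)\le sd\sum_j\omega_j^2\le d+d/81,\qquad\ell_1(N)\le d/81.$$
On $N$ we also have $g_{ij}=Y_ig_{0j}=Y_iY_jg_{00}+Y_ie_j$. Since $\operatorname{Res}(Y)=0$,
$$|g|\le(s+1)(|g_{00}|+|e|),\qquad|Cg|\le(s+1)|e|.$$
Thus $|B_2f|\le3\delta(s+1)|A_2f|$. As $A_2$ has $(s+1)d$ rows, (P3) gives $\ell_2(N)\le9\delta^2(s+1)^3d\le d/3$. Theorem 1(a) now gives $\mathcal L^*(Z)\le3d$.

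(b) Put $Q=4R/\delta$, and take $\alpha$ large enough that $\lambda\ge2Q$. Then (1) holds. Take the subspace from Theorem 1(b) and restrict it to vectors with zero padding. The result $N$ satisfies (2) and $\ell_0(N)\le4L$, and $\dim N\ge(s+2)d-5\rho$.

Below, $\approx$ denotes a difference of norm at most $(sR)^{O(1)}|f|/\lambda$. The implied exponents do not depend on $\alpha$. For large $\alpha$, absorbing the error term gives the following rule.

$(*)$ If every block of $f$ is $\approx$ a vector of norm at most $(sR)^{O(1)}|h_0|$, then $|f|\le(sR)^{O(1)}|h_0|$.

**i) Each tail depends essentially on its own head.** In (2) for $j=0,1$, the tail part of $|f|^2$ can be absorbed on the left because $\lambda\ge2Q$. For both choices of sign this gives
$$\sum_j\lambda^{\pm2j}|t_j|^2\le4Q^2\sum_j\lambda^{\pm2j}|h_j|^2\qquad(f\in N).\tag{5}$$
So $f\in N$ is determined by its heads, and the possible head vectors have codimension at most $5\rho$.

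Hence there is a subspace $D\subseteq\mathbb R^d$, of codimension at most $5(s+2)\rho$, with the following property. For all $\xi\in D$ and all $j$, some $f^{[j]}(\xi)\in N$ has $j$-th head $\xi$ and all other heads zero.

Let $Y^{[j]}\xi$ be the $j$-th tail of $f^{[j]}(\xi)$, and extend $Y^{[j]}$ by zero on $D^\perp$. By (5), $\|Y^{[j]}\|\le2Q$, and every other tail of $f^{[j]}(\xi)$ has norm at most $2Q|\xi|/\lambda$. Set $Y=Y^{[0]}$, with blocks $Y_1,\dots,Y_s$.

For $f=f^{[0]}(\xi)$, (5) gives $\nu_0(f)^2\le(1+4Q^2+\lambda^2)|\xi|^2\le3\lambda^2|\xi|^2$. Also $|B_0f|\ge\omega_0\lambda|Y\xi|$. By (P3), $\omega_0^2\|Y\|_F^2\le12L$, so $\|Y\|_F^2\le48sL$.

For a subspace $D'\subseteq D$, let $N(D')$ consist of the elements of $N$ with all heads in $D'$. It has dimension $(s+2)\dim D'$, and its elements satisfy $t_j\approx Y^{[j]}h_j$.

**ii) The maps $Y^{[j]}$ nearly agree.** The space $\{f\in N(D):A_2f=0\}$ has dimension at least $d-(s+2)\operatorname{codim}D$. On it, (2) gives $|g|\le Q|f|/\lambda$, so all columns of $f$ agree up to $\approx$. Therefore
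$$h_j\approx h_0,\qquad Y^{[j]}h_0\approx t_j\approx t_0\approx Yh_0.$$
By $(*)$, the map $f\mapsto h_0$ is injective on this space. Its image $D_1\subseteq D$ has codimension at most $5(s+2)^2\rho$ in $\mathbb R^d$, and
$$|(Y^{[j]}-Y)\xi|\le(sR)^{O(1)}|\xi|/\lambda\qquad(\xi\in D_1).$$

**iii) The equations nearly hold.** The space $\{f\in N(D_1):h_{s+1}=0,\ e=0\}$ has dimension at least $d-5(s+2)^3\rho$. On it, $f_{ij}\approx Y_ih_j$. The last column is therefore $\approx0$, and for $0\le i,j\le s$,
$$h_j=g_{0j}=g_{j0}\approx Y_jh_0,\qquad g_{ij}\approx f_{ij}\approx Y_iY_jh_0.$$
Moreover $\nu_2(f)\le2\lambda|f|$, so (2) gives $Cg\approx0$. Hence $\operatorname{Res}(Y)h_0\approx0$.

By $(*)$, the map $f\mapsto h_0$ is again injective, and $|\operatorname{Res}(Y)\xi|\le(sR)^{O(1)}|\xi|/\lambda$ on its image. That image has codimension at most $5(s+2)^3\rho$. Taking $\alpha$ large enough proves (b). ∎

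### 4.3 Hardness for a Single Sample

Scalar equations already give hardness at capacity $Z$. To tolerate extra capacity, we use matrix unknowns and force them to be nearly scalar.

**Theorem 3.** *Fix $0<\varepsilon<1$. For instances of bit length $\beta$, it is NP-hard to distinguish*
$$\mathcal L^*(Z)\le1\qquad\text{from}\qquad\mathcal L^*\big(Z+\lfloor Z^{1-\varepsilon}\rfloor\big)\ge2^{\beta^{1-\varepsilon}},$$
*even when $n=4Z$ and $a=b=2Z$.*

*Proof.* It is NP-complete to decide whether a list of clauses $y_i+y_j+y_l=1$ has a solution in $\{0,1\}$ (Schaefer 1978). After padding, assume there are $m$ variables and at most $m$ clauses, with $m$ large.

Let $q=\lceil c_1\log m\rceil$ and $d=2^q$, where $c_1$ is chosen below. Let $\Sigma_1,\dots,\Sigma_{2q}$ be the matrices acting as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ on one factor of $(\mathbb R^2)^{\otimes q}$. For any matrix $X$, the average of $\Sigma X\Sigma^\top$ over their $4^q$ subset products $\Sigma$ is $\tau(X)I$.

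Use $s=m+2q$ unknowns and the equations
$$Y_{m+l}=\Sigma_l,\qquad Y_iY_{m+l}=Y_{m+l}Y_i,\qquad Y_i^2=Y_i\qquad(1\le i\le m,\ 1\le l\le2q),$$
together with $Y_i+Y_j+Y_l=I$ for each clause. Normalizing $C$ costs a factor $s^{O(1)}$. Set $L=R=4d^2\,2^{\beta_0}$ and $\lambda=(sR)^{c_2}$, with integers $\beta_0$ and $c_2$ chosen below.

If the clauses are satisfiable, then $Y_i=y_iI$ solves the system, and $\mathcal L^*(Z)\le3d$.

Conversely, suppose a code of capacity $Z+\lfloor Z^{1-\varepsilon}\rfloor$ has loss at most $L$. Take the matrices from Theorem 2(b). Call a matrix *small* if it is $\big((sR)^{O(1)}/\lambda,\ s^{O(1)}Z^{1-\varepsilon}\big)$-small, with absolute exponents. The residual of every equation is small.

Fix $i\le m$. For $X\in\{Y_i,\ I-Y_i\}$, put $\Theta=(I+64X^\top X)^{-1}$. Let a prime denote conjugation by a subset product $\Sigma$. Telescoping over the at most $2q$ factors of $\Sigma$ shows that $X-X'$ is small. Hence so is
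$$\Theta-\Theta'=64\,\Theta\,(X'^\top X'-X^\top X)\,\Theta'.$$
Since $R\ge d$ and $Z=3s(s+2)d$, we can fix $c_2$ and $c_1=c_1(\varepsilon)$ so that all these small matrices are $(1/(100d),\,r-1)$-small for some $r<d/150$.

As $\|\Theta-\Theta'\|\le1$, we get $\|\Theta-\Theta'\|_F^2\le r$. Averaging over $\Sigma$ gives
$$\|\Theta-\tau(\Theta)I\|_F^2\le r.\tag{6}$$

For one of the two choices of $X$, at least $d/3$ singular values of $X$ are at most $1/8$. Otherwise $|Y_i(I-Y_i)\xi|\ge|\xi|/64$ would hold on a subspace of dimension greater than $d/3$, although $Y_i(I-Y_i)$ is small.

For this choice, at least $d/3$ eigenvalues of $\Theta$ are at least $1/2$, so (6) forces $\tau(\Theta)\ge0.35$. By (6) again, at most $45r$ eigenvalues of $\Theta$ are below $1/5$. Thus $X$ is $(1/4,45r)$-small. In other words, $Y_i-y_iI$ is $(1/4,45r)$-small for some $y_i\in\{0,1\}$.

For each clause, $(y_i+y_j+y_l-1)I$ is now the sum of a matrix of norm less than $1$ and a matrix of rank at most $136r<d$. The integer $y_i+y_j+y_l-1$ must therefore vanish, so the clauses are satisfiable.

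Finally, divide both task matrices by $2d$. The two cases then have loss at most $1$ and at least $2^{\beta_0}$. The bit length satisfies $\beta\le\operatorname{poly}(m)\,\beta_0$, so a sufficiently large polynomial $\beta_0$ gives $\beta_0\ge\beta^{1-\varepsilon}$. ∎

### 4.4 Uncomputability for Long Blocks

By Theorem 2(c), the block length plays the role of the matrix size in the Fact. The obstacle is that the Fact concerns orthogonal projections, while our equations cannot mention transposes. We overcome this with the bound $48sL$, which controls the average size of long products.

**Theorem 4.** *Let $F$ be a computable function with positive integer values and $F(n)=n^{o(1)}$. No algorithm outputs, for every instance, a rational number between $\mathcal L^\infty/F(n)$ and $F(n)\,\mathcal L^\infty$. In particular, no algorithm approximates $\mathcal L^\infty$ within a constant factor.*

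*Proof.* Take a Turing machine and its relations from the Fact. For $T\ge1$, introduce an unknown $Y_w$ for every nonempty word $w$ of length at most $T$ over the alphabet $\{\circ,1,\dots,m\}$. There are $s\le2(m+1)^T$ unknowns. With $d=1$, impose
$$Y_\circ=I,\qquad Y_i^2=I,\qquad Y_{iw}=Y_iY_w,$$
for all letters $i$ and nonempty words $w$ shorter than $T$. Also impose the relations of the Fact on $P_i=(I-Y_i)/2$.

Let $\mathcal I_{T,R}$ be the instance of Theorem 2 with $\lambda=2^R$. Its dimension $n$ does not depend on $R$, and $\log n=\Theta(T)$ for a fixed machine.

If the machine halts, the equations have a solution in orthogonal matrices of some size $k$. By Theorem 2(a) and (c), $\mathcal L^\infty(\mathcal I_{T,R})\le3$ for all $T$ and $R$.

Suppose the machine does not halt. We claim that there is $\gamma>0$, depending only on the machine, such that
$$\mathcal L^\infty(\mathcal I_{T,R})<L\ \text{ for all }R\quad\Longrightarrow\quad\log(1+96L)\ge\gamma T.\tag{7}$$

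Fix $T$ and $L$ satisfying the hypothesis. For each large $R$, choose a block length $k=k(R)$ and a code of total loss at most $Lk$. Theorem 2(b) and (c) give $k\times k$ matrices $Y_w$.

As $R\to\infty$, call a sequence of matrices *moderate* if its norms are at most $R^{O(1)}$. Write $X\equiv X'$ if $X-X'$ is $\big(R^{O(1)}2^{-R},\,O(k/R^2)\big)$-small. These constants may depend on the machine, $T$ and $L$. The relation $\equiv$ is preserved by sums and by multiplication with moderate matrices. The $Y_w$ are moderate and satisfy all the equations up to $\equiv$.

**i) Exact involutions.** By the rounding argument in the appendix, there are moderate $G_i\equiv Y_i$ with $G_i^2=I$ exactly. Put $G_\circ=I$, and let $G_w$ be the product along the word $w$. Then $G_w\equiv Y_w$.

**ii) A sequence of metrics.** Define
$$\Gamma_0=I,\qquad\Gamma_{l+1}=\frac1{m+1}\sum_{i\in\{\circ,1,\dots,m\}}G_i^\top\Gamma_lG_i.$$
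Since $\Gamma_{l+1}\succeq\Gamma_l/(m+1)$, the matrices $\Gamma_l^{\pm1/2}$ are moderate for $l\le T$. Also
$$\Gamma_T\equiv\Omega:=(m+1)^{-T}\sum_{|w|=T}Y_w^\top Y_w,\qquad\tau(\Omega)\le96L.$$
The largest $O(k/R^2)$ eigenvalues of $\Gamma_T$ contribute $O(\log R/R^2)$ to $\tau(\log\Gamma_T)$. By Weyl's inequality, the others are bounded, in order, by the eigenvalues of $I+\Omega$. Concavity of the logarithm gives
$$\tau(\log\Gamma_T)\le\log(1+96L)+o(1).\tag{8}$$

**iii) Each step increases the determinant.** Fix $l<T$. Put $H_i=\Gamma_l^{1/2}G_i\Gamma_l^{-1/2}$ and
$$\Delta_l=\tau(\log\Gamma_{l+1})-\tau(\log\Gamma_l)=\frac1k\log\det\Big(\frac1{m+1}\sum_iH_i^\top H_i\Big).$$
For $1\le i\le m$, write the idempotent $(I-H_i)/2$ as $\Pi_i+W_i$, where $\Pi_i$ is the orthogonal projection onto its range. Then $W_i=\Pi_iW_i(I-\Pi_i)$.

In a suitable orthonormal basis, $H_i$ is a direct sum of scalars $\pm1$ and blocks $\left(\begin{smallmatrix}-1&-2\zeta\\0&1\end{smallmatrix}\right)$, where $\zeta$ runs over the nonzero singular values of $W_i$. Consequently
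$$\det(H_i^\top H_i)=1,\qquad\det\frac{I+H_i^\top H_i}2=\det(I+W_i^\top W_i).$$
Group the terms $\circ$ and $i$ in $\Delta_l$, and use concavity of $\log\det$. For each $i$ this gives
$$\Delta_l\ge\frac2{m+1}\,\tau\big(\log(I+W_i^\top W_i)\big).$$

For $0<\theta<1$, let $\gamma=\frac2{m+1}\,\theta\log(1+\theta^2)$. If $\Delta_l<\gamma$, then every $W_i$ is $(\theta,\theta k)$-small.

The matrices $\Pi_i+W_i$ satisfy the relations of the Fact up to $\equiv$. So for large $R$, the residual of each relation at $\Pi_1,\dots,\Pi_m$ is $(O(\theta),O(\theta k))$-small, with constants depending only on $m$. That residual has norm at most $m+1$, so its squared Frobenius norm is $O(\theta)k$.

This contradicts the Fact once $\theta$ is small in terms of $m$ and $\eta$. Hence $\Delta_l\ge\gamma$ for all $l<T$ and all large $R$. Summing over $l$ and using (8) proves (7).

Now suppose the algorithm exists. Run it on the instances $\mathcal I_{T,R}$, enumerating all pairs $(T,R)$, and stop when an output exceeds $3F(n)$. If the machine halts, this search never stops. If it does not halt, then $\log(1+384F(n)^2)<\gamma T$ for large $T$. By (7), some $R$ then has $\mathcal L^\infty\ge4F(n)^2$, and the search stops. Non-halting would thus be semidecidable, which is false. ∎

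## 5 Algorithm

The hardness disappears if the capacity is doubled or if both sources see all the data. Both arguments are elementary. The first uses pairwise sums as in CCT, and the second uses successive truncation as in the higher-order SVD (De Lathauwer, De Moor and Vandewalle 2000).

**Theorem 5.** *A constant number of eigendecompositions suffices to construct:*

*(a) a code of capacity $2Z$ with loss at most $\mathcal L_{\rm lb}(Z)$;*

*(b) when $a=b=n$, a code of capacity $Z$ with loss at most $2\mathcal L^\infty$.*

*Proof.* (a) Write the $2Z$ PCA features of receiver $i$ as $F_{i1}x^{(1)}+F_{i2}x^{(2)}$. Send
$$\phi^{(5,6)}=F_{41}x^{(1)}+F_{32}x^{(2)},\quad\phi^{(1,3)}=(F_{31}-F_{41})x^{(1)},\quad\phi^{(2,4)}=(F_{42}-F_{32})x^{(2)}.$$
Each receiver obtains its features by adding its two inputs.

(b) Whiten the data. We may assume $n\ge2Z$, since otherwise everything can be sent. Let $V$ be spanned by the top $\min\{3Z,n\}$ eigenvectors of $S^{(3)}+S^{(4)}$. Let $V_i\subseteq V$ be spanned by the top $2Z$ eigenvectors of the compression of $S^{(i)}$ to $V$. Since $\dim(V_3\cap V_4)\ge Z$, the network can deliver $V_i$ to receiver $i$.

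Discarding $V^\perp$ costs at most $\mathcal L^\infty$, because the two receivers together get only $3Z$ numbers per sample. By eigenvalue interlacing, passing from $V$ to $V_3$ and $V_4$ costs at most $\mathcal L_{\rm lb}\le\mathcal L^\infty$ more. ∎

## 6 Example

Theorem 2 also gives a separation in a fixed dimension, with no complexity assumption.

**Corollary 6.** *For every $L$ there is an instance with $n=96$, $a=b=48$ and $Z=24$ for which $\mathcal L^{(2)}\le3$ and $\mathcal L^*\ge L$.*

*Proof.* Take $s=2$, $d=1$ and the equations $Y_1^2=Y_2^2=I$ and $Y_1Y_2+Y_2Y_1=0$. The two $2\times2$ matrices in the proof of Theorem 3 solve them, so $\mathcal L^{(2)}\le3$.

Choose $R\ge2$ with $2^\alpha L/R^2<1$. By Theorem 2(b), a single-sample code of loss at most $L$ would give real numbers with $y_1^2-1$, $y_2^2-1$ and $2y_1y_2$ all of size $O((2R)^\alpha/\lambda)$. This is impossible for large $\lambda$. ∎

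Consider any lower bound on $\mathcal L^*$ that doubles when an instance is replaced by two independent copies with twice the capacity, as CCT's bound does. It is at most $3$ on these instances. Every bound of this kind is therefore off by an unbounded factor already at $n=96$.

**Limitation.** These are worst-case results for linear codes. The constructions use strongly correlated observations and weights on very different scales. They do not settle the case $\Psi=I$, and they are consistent with the good performance of gradient descent in CCT's experiments.

## 7 Conclusion

Task-aware linear coding over the butterfly network can express arbitrary quadratic matrix equations. As a result, its optimal loss is NP-hard to approximate within $2^{\beta^{1-\varepsilon}}$, and its long-block optimum has no computable constant-factor approximation.

Two questions remain open. One is whether independent sources admit a good approximation. The other is how much capacity an efficient algorithm needs to match $\mathcal L^*(Z)$: capacity $2Z$ suffices, while $Z+Z^{1-\varepsilon}$ does not unless P = NP.

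## Appendix

### Derivation of the Fact

Ji et al. (2020) compute a finite two-player game from a Turing machine. If the machine halts, the game has a perfect finite-dimensional strategy with a state $\psi$ and projective measurements, and each projection $P$ satisfies $(P\otimes I)\psi=(I\otimes P)\psi$. Otherwise every finite-dimensional strategy wins with probability at most $1/2$.

Use one symbol for each player, question and answer. Require the symbols of each question to sum to $I$. Require $P_iP_j=0$ for each losing pair of answers to a pair of questions that has positive probability.

In the halting case, the projections preserve the support of the reduced state and satisfy these relations there. Replacing complex entries by real $2\times2$ blocks makes them real. Wydaeghe (2027, Section 4) gives these steps in detail.

For the other case, write $\|X\|_2^2=\|X\|_F^2/k$. If $m$ projections satisfy $\|\sum_jP_j-I\|_2\le\epsilon<1$, then there are projections $P_j'$ summing to $I$ with $\sum_j\|P_j-P_j'\|_2^2=O(m^2\epsilon)$ (Mančinska, Spaas and Spirig 2025, Theorem C). On a maximally entangled state, with the second player using transposes, these measurements give the answer pair $(i,j)$ with probability $\|P_i'P_j'\|_2^2$. Arbitrarily small violations of the relations would thus give winning probabilities approaching $1$, a contradiction.

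### Rounding to an Exact Involution

We use the notation of Theorem 4. Let $Y$ be moderate with $Y^2\equiv I$. Put $P=(I-Y)/2$, so that $P^2\equiv P$.

Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $P$ with singular value at least $1/2$. Then $\Pi=PX$ for some $X$ with $\|X\|\le2$, so $P\Pi\equiv\Pi$.

The matrix $S=(I-\Pi)P$ has norm at most $1/2$ and satisfies $S\Pi\equiv0$. Hence
$$S^2=S(I-\Pi)P\equiv SP\equiv S.$$
Since $\|(I-S)^{-1}\|\le2$, it follows that $S\equiv0$. Therefore
$$P\equiv\Pi P\equiv P':=\Pi+\Pi P(I-\Pi).$$
The matrix $P'$ is moderate and exactly idempotent, so $G=I-2P'$ is a moderate involution with $G\equiv Y$. ∎
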